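\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FH}{\mathcal{F}_{\mathbb{H}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf\Large A short proof of the Hessian and increasing-Hessian\\ comparison of skew-elliptical random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Yin (2023) gave sufficient conditions for two skew-elliptical random vectors with a common density generator to be comparable in a Hessian or an increasing-Hessian order. We derive both results from one application of the divergence theorem on a half-ball. The proof uses no Fourier analysis, no moment assumptions and no growth conditions on the test functions. For Hessian orders we also prove the converse when second moments are finite and the vectors have the same location parameter or the same skewness parameter. An example shows that this last restriction cannot simply be dropped.

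\section{Introduction}

An integral stochastic order compares two random vectors through the expectations of a class of test functions; see M\"uller and Stoyan (2002) and Shaked and Shanthikumar (2007). Many useful classes, among them the convex, supermodular and directionally convex functions, are described by a cone in which the Hessian matrix must lie. Arlotto and Scarsini (2009) called the resulting orders Hessian orders. Keeping only the increasing test functions gives the increasing-Hessian orders.

For normal vectors these orders are obtained by interpolating between the parameters, as in Houdr\'e et al.\ (1998) and M\"uller (2001). Elliptical vectors were treated by Pan, Qiu and Hu (2016) and Yin (2021), and skew-normal models by Amiri and Balakrishnan (2022) and Pu, Balakrishnan and Yin (2023). The general skew-elliptical result is due to Yin (2023, Theorems 3.1 and 3.5). It concerns two vectors with a common generator whose scale matrices differ by an element of the dual cone. They are comparable in the Hessian order if their location and skewness parameters agree, and in the increasing-Hessian order if these parameters are ordered componentwise.

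Yin's proof computes the characteristic function, differentiates it along a path, and recognizes two auxiliary characteristic functions, one of them through a hypergeometric series. It then inverts the Fourier transforms and integrates by parts over $\R^n$ under growth conditions. When the skewness parameters agree, one can instead condition on the selection variable and quote Yin (2021), but the identity quoted is of the same hypergeometric kind. For the convex order alone, the elliptical case has separate treatments (Pan, Qiu and Hu (2016); see also Gu\'eant (2026, Section 1.3)), which do not cover general cones.

The proof below replaces this analysis by one observation. Given its radial variable, a skew-elliptical vector is an affine image of the uniform distribution on a hemisphere. When the parameters move, the nontrivial part of the derivative of an expectation is a flux through that hemisphere. The divergence theorem splits this flux into an integral over the half-ball, which is the scale term, and an integral over the flat face, which is the skewness term. All these sets are compact, so no estimates are needed.

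The ingredients have earlier sources. Interpolation is the classical route to Slepian's inequality, whose elliptical versions are due to Das Gupta et al.\ (1972), Joag-Dev, Perlman and Pitt (1983) and Gordon (1987). Conditioning on the radius and applying the divergence theorem on a ball is a standard way to prove Stein identities for spherical laws; see Fourdrinier, Strawderman and Wells (2018). A boundary term like ours occurs in Stein's lemma for the skew-normal law (Adcock (2007)). The radial representation is in Yin and Balakrishnan (2023, Theorem 3.1). Our contribution is to combine these on the half-ball, which proves both of Yin's theorems at once.

Section 2 sets up the model and the orders and proves the key identity. Section 3 deduces the Hessian, increasing-Hessian and linear comparisons, and discusses necessity. Section 4 concludes. References to Yin (2023) follow the arXiv text of April 2023; we have not consulted the later journal article of Yin, Yao and Yang (2024).

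\section{Preliminaries}

\subsection{Skew-elliptical distributions}

A prime denotes transposition, and inequalities between vectors are componentwise. The coordinates of $\R^{n+1}$ are numbered $0,\dots,n$, and $e_0=(1,0,\dots,0)'$. Suppose that
\[
\Omega^*=\begin{pmatrix}1&\delta'\\ \delta&\Omega\end{pmatrix}
\]
is positive definite, and let $(U_0,Z')'$ have density $|\Omega^*|^{-1/2}g(v'(\Omega^*)^{-1}v)$ on $\R^{n+1}$. Following Branco and Dey (2001), we write $X\sim SE_n(\mu,\Omega,\delta,g)$ if $X$ has the law of $\mu+Z$ given $U_0>0$. Our $\delta$ and $g$ are Yin's $\delta_w$ and $g^{(n+1)}$.\footnote{This is the model that Yin (2023) cites and uses in his moment formulas (2.6) and (2.7). Its skewing function depends on $(x-\mu)'\Omega^{-1}(x-\mu)$, a dependence not displayed in his (2.1). The density is written out in Yin and Balakrishnan (2023, (3.1)). See also Remark 3.1 below.}

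In $\R^{n+1}$, consider the hemisphere, the half-ball and its flat face,
\[
S=\{|w|=1,\ w_0\ge0\},\quad B=\{|w|\le1,\ w_0\ge0\},\quad D=\{|w|\le1,\ w_0=0\}.
\]
Let $L$ be the lower triangular Cholesky factor of $\Omega^*$. Its first row is $e_0'$. If $M$ denotes its last $n$ rows, then $LL'=\Omega^*$ gives
\begin{equation}\label{M}
Me_0=\delta,\qquad MM'=\Omega.
\end{equation}
The vector $L^{-1}(U_0,Z')'$ has density $g(|v|^2)$, so its length $R$ is independent of its direction, which is uniform. Its zeroth coordinate is $U_0$. Conditioning on $U_0>0$ therefore only restricts the direction to $S$, and
\begin{equation}\label{rep}
X\overset{d}{=}\mu+RMW,
\end{equation}
where $W$ is uniform on $S$, $R>0$ is independent of $W$, and the law of $R$ depends only on $g$ and $n$.

\subsection{Stochastic orderings}

For a class $\mathcal F$ of measurable functions on $\R^n$, we write $X\le_{\mathcal F}Y$ if $\E f(X)\le\E f(Y)$ for every $f\in\mathcal F$ for which both expectations exist in $[-\infty,\infty]$. Let $\HH$ be a nonempty subset of the space $\mathbb S$ of symmetric $n\times n$ matrices, and let $H_f$ denote the Hessian of $f$. Put
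\begin{align*}
\FH&=\{f\in C^2(\R^n): H_f(x)\in\HH\text{ for all }x\},\\
\HH^*&=\{C\in\mathbb S:\tr(CA)\ge0\text{ for all }A\in\HH\}.
\end{align*}
The set $\HH^*$ is also the dual of the closed convex cone generated by $\HH$. With $\mathbb I$ the class of increasing functions, $\le_{\FH}$ is a \emph{Hessian order} and $\le_{\FH\cap\mathbb I}$ is an \emph{increasing-Hessian order}.

The usual examples are listed below; for the dual cones see Arlotto and Scarsini (2009) and Hall (1986, Theorem 16.2.1). A matrix $C$ is copositive if $a'Ca\ge0$ for all $a\ge0$, and completely positive if $C=N'N$ for some matrix $N$ with nonnegative entries.

\begin{center}\small
\begin{tabular}{lll}
\hline
Order & $\HH$ & $\HH^*$\\ \hline
convex (cx) & positive semidefinite & positive semidefinite\\
supermodular (sm) & $a_{ij}\ge0$ for $i\ne j$ & $c_{ii}=0$, $c_{ij}\ge0$\\
directionally convex (dcx) & all $a_{ij}\ge0$ & all $c_{ij}\ge0$\\
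componentwise convex (ccx) & all $a_{ii}\ge0$ & $c_{ii}\ge0$, $c_{ij}=0$ for $i\neq j$\\
completely positive (cp) & completely positive & copositive\\
copositive (cop) & copositive & completely positive\\ \hline
\end{tabular}
\end{center}

The increasing versions are denoted by icx, ism, idcx, iccx, icp and icop. The usual stochastic order (st) is the increasing version for $\HH=\mathbb S$, where $\HH^*=\{0\}$. The upper orthant order (uo) compares the probabilities of upper orthants.

For st, for the first four rows and for their increasing versions, we admit all locally bounded measurable functions of the stated shape, smooth or not. These shapes are defined by translation-invariant linear inequalities among values of $f$. They are therefore inherited by the \emph{mollifications} $f*\rho_\varepsilon$, where $\rho_\varepsilon(x)=\varepsilon^{-n}\rho(x/\varepsilon)$ and $\rho$ is a fixed smooth probability density with compact support.

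\subsection{An identity on the half-ball}

From now on,
\begin{equation}\label{XY}
X\sim SE_n(\mu^x,\Omega^x,\delta^x,g),\qquad Y\sim SE_n(\mu^y,\Omega^y,\delta^y,g).
\end{equation}
Write $\dot\mu=\mu^y-\mu^x$, $\dot\delta=\delta^y-\delta^x$ and $\dot\Omega=\Omega^y-\Omega^x$. For $0\le t\le1$, put
\[
\mu_t=\mu^x+t\dot\mu,\qquad\delta_t=\delta^x+t\dot\delta,\qquad\Omega_t=\Omega^x+t\dot\Omega .
\]
The corresponding matrix $\Omega_t^*$ is a convex combination of two positive definite matrices, so it defines a matrix $M_t$ as in \eqref{M}. The Cholesky recursion involves only arithmetic operations and square roots of positive numbers, so $M_t$ is smooth in $t$. Integrals over $S$, $D$ and $B$ are taken with respect to area or volume.

\begin{lemma}\label{key}
Let $f\in C^2(\R^n)$, fix $r>0$, and put $T_t(w)=\mu_t+rM_tw$. Then
\begin{equation}\label{id}
\frac{d}{dt}\int_S f(T_t)=\int_S\dot\mu'\nabla f(T_t)+r\int_D\dot\delta'\nabla f(T_t)+\frac{r^2}{2}\int_B\tr\{\dot\Omega H_f(T_t)\}.
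\end{equation}
\end{lemma}

\begin{proof}
Write $M=M_t$ and $\dot M=dM_t/dt$. Differentiating \eqref{M} gives
\[
\dot Me_0=\dot\delta,\qquad \dot MM'+M\dot M'=\dot\Omega .
\]
Define the $C^1$ vector field $V(w)=\dot M'\nabla f(T_t(w))$ on $\R^{n+1}$. As $S$ is compact, we may differentiate under the integral sign:
\[
\frac{d}{dt}\int_S f(T_t)=\int_S\dot\mu'\nabla f(T_t)+r\int_S w'V .
\]
The outer unit normal of $B$ is $w$ on $S$ and $-e_0$ on $D$. By the divergence theorem,
\[
\int_S w'V=\int_D e_0'V+\int_B\operatorname{div}V .
\]
Here $e_0'V=\dot\delta'\nabla f(T_t)$ and, since $H_f$ is symmetric,
\[
\operatorname{div}V=r\tr\{\dot M'H_f(T_t)M\}=\frac r2\tr\{(M\dot M'+\dot MM')H_f(T_t)\}=\frac r2\tr\{\dot\Omega H_f(T_t)\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Let $X$ and $Y$ be as in \eqref{XY}, and let $f\in C^2(\R^n)$ satisfy
\begin{equation}\label{signs}
\dot\mu'\nabla f\ge0,\qquad\dot\delta'\nabla f\ge0,\qquad\tr(\dot\Omega H_f)\ge0\qquad\text{on }\R^n.
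\end{equation}
Then $\E f(X)\le\E f(Y)$ whenever both expectations exist. The same holds for a locally bounded measurable $f$ whose mollifications satisfy \eqref{signs}.
\end{corollary}

\begin{proof}
The right side of \eqref{id} is nonnegative, so
\begin{equation}\label{fixed}
\E f(\mu^x+rM_0W)\le\E f(\mu^y+rM_1W)\qquad\text{for every }r>0 .
\end{equation}
Integrate against the law of $R$ and use \eqref{rep}.

For the second assertion, apply \eqref{fixed} to $f*\rho_\varepsilon$. As $\varepsilon\to0$, these functions converge to $f$ almost everywhere and stay bounded on compact sets. The two random vectors in \eqref{fixed} are bounded. They have densities, being invertible affine images of projections of $W$ onto hyperplanes. Dominated convergence gives \eqref{fixed} for $f$, and we integrate over $R$ as before.
\end{proof}

\begin{remark}
Dividing \eqref{id} by the area of $S$ and integrating over $t$ and the law of $R$ expresses $\E f(Y)-\E f(X)$ as a sum of three terms. This is legitimate, for example, when $\E R^2<\infty$ and $H_f$ is bounded, and it gives the counterpart of Lemma 2.2 of Yin (2023). We do not need it. Taking signs before integrating over $R$ is what removes the moment and growth conditions.
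\end{remark}

\section{Main results}

Throughout this section, $X$ and $Y$ are as in \eqref{XY}.

\subsection{Hessian orderings}

The first result is Theorem 3.1 of Yin (2023).

\begin{theorem}\label{hess}
If $\mu^x=\mu^y$, $\delta^x=\delta^y$ and $\Omega^y-\Omega^x\in\HH^*$, then $X\le_{\FH}Y$.
\end{theorem}

\begin{proof}
Let $f\in\FH$. The first two expressions in \eqref{signs} vanish, and the third is nonnegative by the definition of $\HH^*$. Apply Corollary \ref{cor}.
\end{proof}

Taking $\HH$ from the table gives the six cases cx, sm, dcx, ccx, cp and cop of Yin's Theorem 3.2. Nonsmooth test functions are covered by the second part of Corollary \ref{cor}.

The converse follows by testing with quadratic functions, as in Arlotto and Scarsini (2009) and Yin (2023).

\begin{theorem}\label{conv}
Assume that $\E R^2<\infty$.
\begin{enumerate}
\item[(a)] If $X\le_{\FH}Y$, then $\E X=\E Y$ and $\Cov(Y)-\Cov(X)\in\HH^*$.
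\item[(b)] Suppose that $\mu^x=\mu^y$ or $\delta^x=\delta^y$. Then $X\le_{\FH}Y$ if and only if both equalities hold and $\Omega^y-\Omega^x\in\HH^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $A\in\HH$ and $b\in\R^n$, the function $\frac12(x-\E X)'A(x-\E X)+b'x$ belongs to $\FH$. Since $b$ is arbitrary, $\E X=\E Y$. Taking $b=0$ then gives $\tr\{A(\Cov(Y)-\Cov(X))\}\ge0$.

(b) By symmetry, $\E W=(\E W_0)e_0$ and $\E WW'=I_{n+1}/(n+1)$. Put $m=\E(RW_0)>0$ and $c=\E R^2/(n+1)>0$. By \eqref{M} and \eqref{rep},
\[
\E X=\mu^x+m\delta^x,\qquad\Cov(X)=c\,\Omega^x-m^2\delta^x(\delta^x)',
\]
and likewise for $Y$. If $X\le_{\FH}Y$, then (a) gives $\dot\mu+m\dot\delta=0$, so both $\dot\mu$ and $\dot\delta$ vanish. Hence $c\,\dot\Omega=\Cov(Y)-\Cov(X)\in\HH^*$. The other direction is Theorem \ref{hess}.
\end{proof}

Theorem 3.3 of Yin (2023) states that $X\le_{\FH}Y$ implies $\Omega^y-\Omega^x\in\HH^*$, without the proviso in (b). Its proof, however, sets $\mu^x=\mu^y$ along the way, and the unrestricted statement is false.

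\begin{example}\label{ex}
Let $n=1$, and let $(U_0,U_1)$ be two coordinates of a uniform point on the unit sphere of $\R^3$. This pair has density generator $g(s)=(2\pi)^{-1}(1-s)^{-1/2}$ for $0\le s<1$, and $g(s)=0$ otherwise. Each coordinate is uniform on $[-1,1]$. Put
\[
X=-\tfrac12+|U_0|+\tfrac14U_1\sim SE_1(-\tfrac12,\tfrac{17}{16},1,g),\qquad Y=\tfrac34U_1\sim SE_1(0,\tfrac9{16},0,g).
\]
The variable $\widetilde Y=\frac34(2|U_0|-1)$ has the law of $Y$, and $X=\frac23\widetilde Y+\frac13Y$. For convex $f$ we get $\E f(X)\le\frac23\E f(\widetilde Y)+\frac13\E f(Y)=\E f(Y)$. Thus $X\le_{cx}Y$, although $\Omega^y-\Omega^x=-\frac12$.
\end{example}

\subsection{Increasing-Hessian orderings}

The next result is Theorem 3.5 of Yin (2023).

\begin{theorem}\label{inc}
If $\mu^x\le\mu^y$, $\delta^x\le\delta^y$ and $\Omega^y-\Omega^x\in\HH^*$, then $X\le_{\FH\cap\mathbb I}Y$.
\end{theorem}

\begin{proof}
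For $f\in\FH\cap\mathbb I$ we have $\nabla f\ge0$ and $H_f\in\HH$, so \eqref{signs} holds. Apply Corollary \ref{cor}.
\end{proof}

The table gives the cases icx, ism, idcx, iccx, icp and icop, and $\HH=\mathbb S$ gives st when $\Omega^x=\Omega^y$. Nonsmooth test functions are again covered by Corollary \ref{cor}. The condition for ism also gives uo, because indicators of upper orthants are increasing and supermodular, as are the smooth functions by which Yin defines uo. These are the eight cases of his Theorem 3.6.

The converse stated without proof as his Theorem 3.7 asserts that $X\le_{\FH\cap\mathbb I}Y$ implies $\Omega^y-\Omega^x\in\HH^*$. It fails by Example \ref{ex}, where $X\le_{icx}Y$.

\begin{remark}
The characteristic function printed in Lemma 2.1 of Yin (2023) has $\Omega$ where the model gives $\Sigma=\Omega-\delta\delta'$. Theorems \ref{hess} and \ref{inc} also hold if $\Sigma$ is taken as the scale parameter. For fixed $r$, first change $\Sigma$ with $\mu$ and $\delta$ held fixed. Then $\Sigma$ and $\Omega$ have the same increment, and \eqref{fixed} applies. Next raise $\mu$ and $\delta$ with $\Sigma$ held fixed. This changes only the first column of $M$, so it increases $\mu+rMW$ pointwise. Finally integrate over $R$.
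\end{remark}

\subsection{Linear orderings}

The linear orders compare $a'X$ with $a'Y$. The following theorem contains the sufficient conditions in Theorems 3.9--3.12 of Yin (2023).

\begin{theorem}
\begin{enumerate}
\item[(a)] Let $\mu^x=\mu^y$ and $\delta^x=\delta^y$. If $\Omega^y-\Omega^x$ is positive semidefinite, then $a'X\le_{cx}a'Y$ for all $a\in\R^n$. If it is copositive, the same holds for all $a\ge0$.
\item[(b)] Let $\mu^x\le\mu^y$ and $\delta^x\le\delta^y$. If $\Omega^y-\Omega^x$ is copositive, then $a'X\le_{icx}a'Y$ for all $a\ge0$. If it is zero, then $a'X\le_{st}a'Y$ for all $a\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f(x)=h(a'x)$ with $a\neq0$. Each mollification of $f$ has the form $k(a'x)$, where $k$ is smooth and inherits monotonicity or convexity from $h$. For it, the three expressions in \eqref{signs} are
\[
k^{(1)}(a'x)\,a'\dot\mu,\qquad k^{(1)}(a'x)\,a'\dot\delta,\qquad k^{(2)}(a'x)\,a'\dot\Omega a .
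\]
They are nonnegative in each case, so Corollary \ref{cor} applies.
\end{proof}

\section{Concluding remarks}

All the sufficient conditions above come from the three terms of \eqref{id}: location on the hemisphere, skewness on the flat face, and scale in the half-ball. The generator enters only in the final integration over $R$. The same comparisons therefore hold for vectors of the form \eqref{rep} with any common positive radial variable, whether or not it has a density or moments.

On the side of necessity, we have proved Theorem \ref{conv} and shown that the unrestricted converses fail. We have not examined the further necessary conditions that Yin (2023) states for particular increasing and linear orders.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Adcock, C.J. (2007). Extensions of Stein's lemma for the skew-normal distribution. \emph{Comm. Statist. Theory Methods} 36, 1661--1671.

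Amiri, M., Balakrishnan, N. (2022). Hessian and increasing-Hessian orderings of scale-shape mixtures of multivariate skew-normal distributions and applications. \emph{J. Comput. Appl. Math.} 402, 113801.

Arlotto, A., Scarsini, M. (2009). Hessian orders and multinormal distributions. \emph{J. Multivariate Anal.} 100, 2324--2330.

Branco, M.D., Dey, D.K. (2001). A general class of multivariate skew-elliptical distributions. \emph{J. Multivariate Anal.} 79, 99--113.

Das Gupta, S., Eaton, M.L., Olkin, I., Perlman, M., Savage, L.J., Sobel, M. (1972). Inequalities on the probability content of convex regions for elliptically contoured distributions. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} II, 241--265.

Fourdrinier, D., Strawderman, W.E., Wells, M.T. (2018). \emph{Shrinkage Estimation}. Springer.

Gordon, Y. (1987). Elliptically contoured distributions. \emph{Probab. Theory Related Fields} 76, 429--438.

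Gu\'eant, O. (2026). Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404.

Hall, M. (1986). \emph{Combinatorial Theory}, 2nd ed. Wiley.

Houdr\'e, C., P\'erez-Abreu, V., Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.

Joag-Dev, K., Perlman, M.D., Pitt, L.D. (1983). Association of normal random variables and Slepian's inequality. \emph{Ann. Probab.} 11, 451--455.

M\"uller, A. (2001). Stochastic ordering of multivariate normal distributions. \emph{Ann. Inst. Statist. Math.} 53, 567--575.

M\"uller, A., Stoyan, D. (2002). \emph{Comparison Methods for Stochastic Models and Risks}. Wiley.

Pan, X., Qiu, G., Hu, T. (2016). Stochastic orderings for elliptical random vectors. \emph{J. Multivariate Anal.} 148, 83--88.

Pu, T., Balakrishnan, N., Yin, C. (2023). An identity for expectations and characteristic function of matrix variate skew-normal distribution with applications to associated stochastic orderings. \emph{Commun. Math. Stat.} 11, 629--647.

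Shaked, M., Shanthikumar, J.G. (2007). \emph{Stochastic Orders}. Springer.

Yin, C. (2021). Stochastic orderings of multivariate elliptical distributions. \emph{J. Appl. Probab.} 58, 551--568. arXiv:1910.07158.

Yin, C. (2023). Hessian and increasing-Hessian orderings of multivariate skew-elliptical random vectors. arXiv:2304.09013.

Yin, C., Balakrishnan, N. (2023). Stochastic representations and probabilistic characteristics of multivariate skew-elliptical distributions. arXiv:2309.08085.

Yin, C., Yao, J., Yang, Y. (2024). Hessian and increasing-Hessian orderings of multivariate skew-elliptical random vectors with applications in actuarial science. \emph{Statist. Papers} 65.

}
\end{document}
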